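# Counterfactual Feedback, Rare Experiments, and a Logarithmic Limit to Competition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Counterfactual feedback has been proposed as a cure for algorithmic collusion. We measure how well it withstands exploration. Our sellers are stateless ε-greedy Q-learners with constant learning rates, each offering one unit in a pay-as-bid auction on a finite price grid. For all costs on the grid, prices exceed the competitive level, up to a grid allowance, only finitely often when ε = 0. When ε > 0 they do so with frequency O(1/log(1/ε)), where the constant depends on the market and the ratio of learning rates.

The logarithm cannot be improved. For every n ≥ 3 we construct a market with n sellers, n − 1 of them identical. For all small ε and a suitable common learning rate depending on ε, the identical sellers quote at least twice the competitive price with frequency Ω(n/(n + log(1/ε))), almost surely and from every initialization. For large n the same bound holds in the fluid limit, from an open set of initializations. In large markets, exploring with probability e^{−n} can thus sustain high prices a constant fraction of the time, although they are exponentially rare in every Nash equilibrium with the same trembles.

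**Keywords:** Algorithmic Collusion, Q-learning, Pay-as-Bid Auctions, Edgeworth Cycles

**JEL Classification Codes:** C73, D44, D47, D83

## 1 Introduction

A platform that fears collusion among pricing algorithms can tell each one what it would have earned at every other price. Banchio and Mantegazza (2022) explain the appeal of this policy. With such feedback all actions are learned at the same speed, and the bias that supports dominated actions disappears. They extend the conclusion to greedy learners in two games without dominant strategies, a symmetric Bertrand duopoly and a symmetric first-price auction. In those games, they argue, the parameters of the algorithms affect only the speed of convergence.

A designer needs to know how far this extends. Sellers have different costs, buyers want several units, and algorithms keep experimenting. If sellers experiment with probability ε, one would hope that high prices occur with frequency of order ε, as they do in equilibrium.

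We find the best possible dependence on ε for Q-learners in pay-as-bid markets where each seller has one unit. Theorem 1 shows that without experiments, feedback restores competitive prices, up to a grid allowance, in every such market. With experiments, it bounds the frequency of higher prices by a multiple of 1/log(1/ε). The multiple depends only on the market and the ratio of the learning rates.

Our main result is that this very weak rate is sharp, already with three sellers and two units. The competitive price is enforced by a seller who never sells, and whose estimates therefore fade. Eventually a rival's experiment is the best news she remembers, and she raises her price. The feedback reports this to the low-cost sellers, who follow together. By the time she undercuts them, they are protecting each other's high price.

Theorem 2 proves the lower bound for the stochastic algorithm, from every initialization, with a learning rate that shrinks with ε. Theorem 3 shows, for large markets and an open set of initializations, that the bound survives in the continuous-time limit. Both constructions use low-cost sellers with equal costs and a common learning rate. Several units are necessary: with one unit and a common learning rate, prices more than two ticks above the competitive level have frequency O(√ε).

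Section 2 sets up the model and Section 3 describes the construction. Section 4 states the results and Section 5 applies them. Proofs are in Appendix A.

### 1.1 Literature Review

The closest work is Banchio and Mantegazza (2022), whose feedback rule and continuous-time formalism we adopt. It builds on the simulations of Asker et al. (2022) and Banchio and Skrzypacz (2022). Xu and Zhao (2026) also obtain competition from synchronous updating, in symmetric two-player games. Our examples concern other markets and contradict none of these conclusions.

Hon-Snir et al. (1998) study fictitious play in first-price auctions. Deng et al. (2022) prove convergence of mean-based learners when at least two bidders share the highest value, and show that it can fail otherwise. Kolumbus and Nisan (2022) obtain the second-price outcome for two mean-based bidders, conditional on convergence. Bichler et al. (2026) treat symmetric Bertrand games, and Ahunbay et al. (2026) study gradient ascent. Our upper bound borrows from this literature the idea of eliminating the least competitive bid in use. With constant forgetting and exploration, elimination is temporary, and we quantify the resulting loss.

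Price cycles appear in equilibrium in Maskin and Tirole (1988). Benaïm et al. (2009) and Cason et al. (2021) study learning cycles around unstable mixed equilibria. In our markets the unperturbed process converges, and arbitrarily rare experiments create cycles whose amplitude does not vanish. Two older ideas lie behind the effect: drift among actions with equal payoffs (Binmore and Samuelson (1999)), and logarithmic passage times near perturbed heteroclinic cycles (Stone and Holmes (1990)).

## 2 Model

### 2.1 Sellers and Algorithms

There are $n$ sellers with integer costs $0\le c_1\le\dots\le c_n<N$. Seller $i$ has one unit and quotes a price in $P_i=\{c_i+1,\dots,N\}$. A buyer accepts the $k$ lowest quotes, where $1\le k<n$, breaks ties uniformly, and pays as bid. Let $x(p,b_{-i})$ be the probability of selling at $p$ against quotes $b_{-i}$, and let $u_i(p,b_{-i})=(p-c_i)\,x(p,b_{-i})$.

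With counterfactual feedback, a Q-learner updates all prices in every period. The continuation term $\gamma\max Q$ shifts all entries equally and affects no choice, so we omit it. The estimates follow

$$\theta_i^{t+1}(p)=(1-\alpha_i)\,\theta_i^t(p)+\alpha_i\,u_i(p,b^t_{-i}),\qquad p\in P_i, \tag{1}$$

where $\alpha_i\in(0,1/2]$. An *initialization* is any choice of $\theta_i^0(p)\in[0,N]$.

The greedy price $a_i^t$ is the lowest maximizer of $\theta_i^t$. With probability $\varepsilon<1$, independently across sellers and periods, seller $i$ *explores* and draws $b_i^t$ uniformly from $P_i$. Otherwise $b_i^t=a_i^t$.

The competitive price is $c_{k+1}$. On a grid, a seller with a very small margin may prefer a tie to undercutting, so we allow for this.

**Definition 1.** Let $\bar p=\max\{c_{k+1},\,c_k+k+1\}$. A period is *supracompetitive* if some unit is sold above $\bar p$.

Upper bounds on frequencies refer to the limsup of time averages, and lower bounds to the liminf.

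### 2.2 Approximation in Continuous Time

For the continuous-time model we take a common learning rate and normalize it to one.

**Definition 2.** A *fluid path* is an absolutely continuous solution of

$$\dot\theta_i(p)=U_i(p,t)-\theta_i(p),\qquad U_i(p,t)=\mathbb E\,u_i(p,b_{-i}).$$

Here a greedy profile is drawn from a distribution $\mu_t$ on $\prod_i\arg\max\theta_i(t)$, measurable in $t$, and $b$ is obtained from it by exploration.

This includes every solution in the sense of Filippov (1988). Along a fluid path, the frequency of an event is the time average of its probability.

## 3 An Illustrative Example

**Definition 3.** For $n\ge3$, the market $\mathcal M_n$ has $k=n-1$ and $N=8n$. Sellers $1,\dots,n-1$ are *incumbents* with cost 0. Seller $n$ is the *outsider*, with cost $L=2n$. A period is *expensive* if every incumbent quotes at least $2L$.

Only the highest quote loses. Thus $x(p,b_{-i})=1$ if some rival quotes above $p$, and $x=0$ if all rivals quote below $p$. If the highest rival quote is $p$ and $q$ rivals make it, then $x=q/(q+1)$.

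Here $\bar p=L$, and $b^*=(L,\dots,L,L+1)$ is a Nash equilibrium. In an expensive period, all units but at most one sell for at least twice the competitive price.

**Sustaining high prices.** Take $n=3$ and a small learning rate $\alpha$. After a long spell at $(6,6,7)$, all the outsider's estimates are close to zero. Suppose that one incumbent quotes 24 once.

The outsider learns that 23 would have been profitable and moves there. She sells nothing, but she would sell nothing at any price, so she stays. Both incumbents now learn that 22 would sell. After about $0.32/\alpha$ periods they move to 22 almost simultaneously.

The outsider undercuts them. One incumbent alone would now earn zero and retreat. Together they share the remaining unit and earn 11 each, which is more than 6. One experiment has therefore produced a number of expensive periods proportional to $1/\alpha$.

## 4 Main Results

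### 4.1 What Feedback Guarantees

**Theorem 1.** *In every market and from every initialization:*

*(i) Any run of periods without exploration contains at most $5n^3N^2/\alpha_{\min}$ supracompetitive periods.*

*(ii) If $\varepsilon>0$, the frequency of supracompetitive periods is almost surely at most*

$$\frac{10\,n^4N^2}{\log(1/\varepsilon)}\cdot\frac{\alpha_{\max}}{\alpha_{\min}}.$$

*(iii) If $\varepsilon>0$, their frequency along every fluid path is at most $4n^4N^2/\log(1/\varepsilon)$.*

**Outline of the proof.** Consider the highest price used by the $k+1$ cheapest sellers. A seller can still prefer it only if she has recently had little chance of profit at any price. This limits the supracompetitive sales made before that price is last used, and we repeat the argument at the next price. Discounting magnifies later experiments, so the argument covers a window of length about $\log(1/\varepsilon)/\alpha_{\max}$.

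Rational sellers obey a much stronger bound.

**Proposition 1.** *Suppose that each seller's intended quote is independently replaced by a uniform one with probability $\varepsilon$. In every mixed Nash equilibrium of this game, a supracompetitive sale has probability at most $2n^4N\varepsilon$.*

### 4.2 The Logarithm Is Necessary

**Theorem 2.** *There are absolute constants $\kappa,\kappa'>0$ with the following property. Let $n\ge3$ and $\varepsilon>0$. Let all sellers in $\mathcal M_n$ use a learning rate $\alpha$ such that*

$$n\varepsilon\,\big(n+\log(1/\varepsilon)\big)\le\alpha\le\kappa/n .$$

*From every initialization, expensive periods almost surely have frequency at least $\kappa n^2\varepsilon/\alpha$. The range of $\alpha$ is nonempty whenever $\varepsilon\le\kappa' n^{-3}$, and at its left endpoint the frequency is at least*

$$\frac{\kappa\, n}{n+\log(1/\varepsilon)} .$$

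For fixed $n$, the first bound matches the $O(\varepsilon/\alpha)$ upper bound implied by Theorem 1(i). The second matches Theorem 1(ii).

One might hope that slower learning would average the experiments away. The next result shows that the average itself can restart the cycle.

**Theorem 3.** *There are absolute constants $\kappa>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $0<\varepsilon\le n^{-10}$. The market $\mathcal M_n$ has a nonempty open set of initializations from which every fluid path has expensive periods with frequency at least $\kappa n/(n+\log(1/\varepsilon))$.*

**Outline of the proof.** The outsider forgets her last sales within time $\log(1/\varepsilon)$. She then moves to the best price against experiments, and the incumbents follow together. Prices fall one tick at a time, because a tie costs each seller only a share $1/n$ of her sales. The descent takes time of order $n$. This nearly erases the differences between the incumbents' estimates of high prices, so they move together again in the next cycle.

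Some restriction on initializations is needed here, since the equilibria of Proposition 1 give stationary fluid paths.

### 4.3 A Single Unit

With one unit the logarithmic rate does not occur, if we allow two ticks above the competitive price.

**Proposition 2.** *Let $k=1$, and let all sellers have the same learning rate. From every initialization, the frequency of sales above $c_2+2$ is almost surely at most $C\sqrt\varepsilon$, where $C$ depends only on $n$ and $N$.*

## 5 Application

### 5.1 First-Price Auction

The auction of Banchio and Skrzypacz (2022) is the case $n=2$, $k=1$, $c_1=c_2=0$, $N=19$, where price $p$ stands for the bid $1-p/20$. By Theorem 1(i), without exploration the winning bid is eventually always 0.90 or 0.95, whatever the two learning rates.

Banchio and Mantegazza (2022, Proposition 5) argue for convergence to these bids through iterated strict dominance by pure strategies. That argument does not apply as written, because no bid strictly dominates another. Against 0.95, every lower bid earns zero, so only 0.95 could dominate. Against 0.05, every lower bid earns more than 0.95 does. Theorem 1 proves the conclusion about the winning bid for Q-learners.

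### 5.2 Large Procurement Markets

**Corollary 1.** *Let $n$ be large, and let the sellers in $\mathcal M_n$ use $\alpha=2n^2e^{-n}$. If $\varepsilon=0$, only finitely many periods are supracompetitive. If $\varepsilon=e^{-n}$, expensive periods almost surely have frequency at least $\kappa/2$, from every initialization. Under the same trembles, their probability in any Nash equilibrium is at most $16n^5e^{-n}$.*

This is immediate from Theorems 1(i) and 2 and Proposition 1.

## 6 Conclusion

Counterfactual feedback makes greedy Q-learners competitive in all the pay-as-bid markets considered here. Under exploration, the best guarantee that is uniform in a common learning rate has order $1/\log(1/\varepsilon)$. The weak point is the losing seller, who enforces the competitive price and earns nothing for it.

Our bounds are sharp in $\varepsilon$, but we have not optimized their dependence on the market. The constant $\kappa$ is small and $n_0$ is very large. We do not show that the factor $\alpha_{\max}/\alpha_{\min}$ is necessary. The lower bounds use identical incumbents, and we leave open whether generic differences among them restore a polynomial rate.

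## Appendix A

All estimates stay in $[0,N]$. Let $Y_t$ indicate a supracompetitive period, and let $E_t$ indicate that someone explores. The $E_t$ are i.i.d. with mean at most $n\varepsilon$. We often suppress the argument $b_{-i}$. Since $x$ is nonincreasing in the seller's own price, $u_i(p)-u_i(p-1)\le1$.

### Proofs of Theorem 1 and Proposition 1

We start with an undercutting inequality. If $j\ge c_i+k+2$ and at least $k$ rivals quote at most $j$, then

$$u_i(j)\le k(k+2)\,[u_i(j-1)-u_i(j)]. \tag{2}$$

This is clear if $x(j)=0$. Otherwise, some number $r\le k-1$ of rivals quote below $j$, and at least $k-r$ quote $j$. Then $x(j-1)=1$ and $x(j)\le k/(k+1)$. Hence

$$\frac{u_i(j-1)}{u_i(j)}\ge\frac{k+1}{k+2}\cdot\frac{k+1}{k}=1+\frac1{k(k+2)},$$

which is (2).

Call sellers $1,\dots,k+1$ the *core*. Give the pair $(i,p)$ the *rank* $2p+1$ if $i\le k$, and the rank $2p$ if $i=k+1$.

**Lemma 1.** *Let $i$ be in the core and $\bar p<j\le N$. Put $j^-=j-1$ if $i\le k$, and $j^-=j$ otherwise. In any period in which no core seller's greedy price outranks $(i,j)$,*

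$$Y\le n\,[u_i(\bar p+1)-u_i(j)]+n^3\,[u_i(j^-)-u_i(j)]+2n^3N\,E. \tag{3}$$

**Proof.** If $E=1$, the right side is at least $(n^3-n)N\ge1$. Suppose $E=0$.

When $Y=1$, fewer than $k$ quotes are at most $\bar p$, so $u_i(\bar p+1)\ge1/n$. Thus $Y\le n\,u_i(\bar p+1)$ in all cases.

It remains to show $u_i(j)\le n^2[u_i(j^-)-u_i(j)]$. If $i\le k$, the other $k$ core sellers quote at most $j$, and (2) applies. If $i=k+1$, they quote below $j$, so $u_i(j)=0$. ∎

**Proof of Theorem 1.** Fix a window of $W$ periods, numbered $0,\dots,W-1$. Let $\rho_t$ be the highest rank of a core seller's greedy price in period $t$.

Split the window into blocks. The first block ends in the last period at which $\rho$ attains its maximum over the window. Repeat this on the remaining periods. The successive maxima strictly decrease, so there are at most $2N$ blocks.

Consider a block $[s,t]$, and let $(i,j)$ attain $\rho_t$. If $j\le\bar p$, all core greedy prices in the block are at most $\bar p$, so $Y_r\le E_r$ throughout.

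If $j>\bar p$, put $\lambda=1/(1-\alpha_i)$. Since $j$ maximizes $\theta_i^t$, unrolling (1) gives, for every $p$,

$$\alpha_i\sum_{r=s}^{t-1}\lambda^{r+1-s}\,[u_i(p,b^r_{-i})-u_i(j,b^r_{-i})]\le\theta_i^s(j)-\theta_i^s(p)\le N .$$

Sum (3) with the weights $\lambda^{r+1-s}\ge1$. Writing $\Lambda=1/(1-\alpha_{\max})$, we obtain in both cases

$$\sum_{r=s}^{t-1}Y_r\le 2n^3N\Big(\frac1{\alpha_{\min}}+\sum_{r=s}^{t-1}\Lambda^{r+1}E_r\Big).$$

Adding the last period of each block and summing over blocks yields

$$\sum_{r=0}^{W-1}Y_r\le\frac{5n^3N^2}{\alpha_{\min}}+2n^3N\sum_{r=0}^{W-2}\Lambda^{r+1}E_r. \tag{4}$$

This proves (i).

For (ii), take $W=1+\lfloor\log(1/\varepsilon)/\log\Lambda\rfloor$. Then $\Lambda^{W-1}\le1/\varepsilon$ and $W\ge\log(1/\varepsilon)/(2\alpha_{\max})$. The last sum in (4) has mean at most $n\varepsilon\Lambda^{W-1}/\alpha_{\max}\le n/\alpha_{\max}$. So the right side of (4) has mean at most $5n^4N^2/\alpha_{\min}$. It is i.i.d. across consecutive windows, and the strong law of large numbers gives (ii).

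For (iii), use windows of length $W=\log(1/\varepsilon)$, and let $\rho(t)$ be the highest rank of any core maximizer. This function is upper semicontinuous, so the last times that define the blocks exist. Take expectations in (3) and integrate with weights $e^{r-s}$. The same argument gives

$$\int_0^W\mathbb E Y\,dr\le 4n^3N^2+2n^4N\varepsilon e^W\le4n^4N^2 .\qquad∎$$

**Proof of Proposition 1.** Let $(i,j)$ have the highest rank in the supports of the core sellers' strategies. If $j\le\bar p$, then $Y\le E$. Otherwise take expectations in (3), with intended prices in place of greedy ones. Both brackets have nonpositive mean, because $j$ is a best reply. ∎

### Proof of Theorem 2

Implicit constants in this proof are absolute. By choosing $\kappa$ small, we make every $O(N\alpha)$ term as small as needed. Durations are rounded up unless stated otherwise.

**Lemma 2.** *There is an absolute constant $A\ge2$ with the following property. After any run of at least $A(n+\log(1/\alpha))/\alpha$ periods without exploration, the greedy profile is $b^*$, and $|\theta_i(p)-u_i(p,b^*_{-i})|\le\alpha/10$ for all $i$ and $p$.*

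**Proof.** The highest quote $h_t$ does not increase during the run. Indeed, a price above $h_t$ earns zero, so it cannot overtake a seller's current greedy price, and ties go to the lower price.

From period $\log(10N)/\alpha$ of the run onward,

$$\theta_i(p)\le p-c_i+\tfrac1{10},\qquad \theta_i(p)-\theta_i(p-1)\le2 .$$

We now bound the time for which $h_t$ can equal $j=L+r$.

*The incumbents leave $j$.* Put $\nu=1/(2N)$ and, for an incumbent $i$,

$$\Phi=\theta_i(j)-(1-\nu)\,\theta_i(j-1)-\nu\,\theta_i(L).$$

Initially $\Phi\le5/2$. Consider the same combination of one-period payoffs. If $x(j)=0$, it is at most $-\nu L=-1/8$. If $x(j)>0$, then $x(j)\le1-1/n$ and $x(j-1)=1$, so it is at most $1-j/n+\nu N\le-1/2$. After $4/\alpha$ periods, $\Phi$ is negative and remains so. No incumbent then quotes $j$.

*The outsider leaves $j$ if $r\ge2$.* While she stays, price $j-1$ sells for every incumbent. After another $\log(10N/r)/\alpha$ periods, $\theta_i(j-1)\ge j-1-r/10$. Each incumbent's greedy price is then at least $L+0.9r-1.1\ge L+r/3$.

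From then on, the outsider's payoff at $L+\lceil r/3\rceil$ is at least $r/6$, and her payoff at $j$ is zero. Since $(r/6)(1-e^{-3})>2re^{-3}$, she leaves within another $3/\alpha$ periods.

We have $\sum_{r\le N}\log(10N/r)\le N\log(10e)$. So within $O(n/\alpha)$ periods the outsider quotes $L+1$ and all incumbents quote at most $L$, for the rest of the run. All payoffs then equal $u_i(p,b^*_{-i})$. A further $\log(10N/\alpha)/\alpha$ periods give the conclusion. ∎

Define

$$F(p,\xi)=\begin{cases}p,&p\le L,\\ (L+1)(1+\xi)/2,&p=L+1,\\ p\,\xi,&p\ge L+2.\end{cases}$$

This is an incumbent's estimate when it puts weight $1-\xi$ on the payoff against $b^*$ and weight $\xi$ on a sure sale.

**Lemma 3.** *Suppose the conclusion of Lemma 2 holds in period 0. Suppose that in this period one incumbent explores and quotes $j+2$, where $7n\le j\le8n-2$, and that there is no other exploration. Then $\Omega(n/\alpha)$ of the first $2n/\alpha$ periods are expensive.*

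**Proof.** *The outsider moves.* Up to $\alpha/10$, her estimate in period 1 is $\alpha(p-L)$ for $p\le j+1$, is $\alpha(j+2-L)/2$ at $j+2$, and is zero above. So she quotes $j+1$. While the incumbents quote $L$, her estimates shrink proportionally and she stays there.

Let $t_1\ge1$ be the first period in which an incumbent's greedy price is not $L$. Put $\xi_t=1-(1-\alpha)^{t-1}$. For $1\le t\le t_1$, every incumbent has

$$\theta_i^t(p)=F(p,\xi_t)+O(N\alpha)\qquad(p\le j), \tag{5}$$

and estimates at most $(j+1)\xi_t/2+O(N\alpha)$ at higher prices. The upper bound in (5) holds at all later times too, because $u_i(p)\le p$.

It follows that the first price to overtake $L$ is $j$, and that $j\xi_{t_1}=L+O(N\alpha)$. Since $1/4\le L/j\le2/7$, we have $t_1\le1/\alpha$. In period $t_1$, all prices other than $L$ and $j$ trail by at least $1/5$. Estimates move by at most $N\alpha$ per period, so incumbents quote only $L$ or $j$ through period $t_1+3$.

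*The incumbents move together.* Let $G_i^t=\theta_i^t(j)-\theta_i^t(L)$. In period 1 these numbers differ across incumbents by at most $\alpha(j+1)$. For $1\le t\le t_1$ they all satisfy $G^{t+1}_i=(1-\alpha)G^t_i+\alpha(j-L)$.

Fix an incumbent who quotes $j$ in period $t_1$, and call her the leader. In period $t_1+1$ she has $G\ge\alpha(j-L)\ge5n\alpha$. Every other incumbent has $G\ge-(2n+1)\alpha$.

The leader's $G$ stays positive through period $t_1+3$, since $5n(1-\alpha)^2>2L$. While she quotes $j$, the others have $u_i(j)-u_i(L)\ge j/2-L\ge3n/2$. Hence

$$G_i^{t_1+3}\ge\alpha\,[-(2n+1)+(2-\alpha)\,3n/2]>0 .$$

All incumbents therefore quote $j$ in period $t_2=t_1+3$.

*The descent is slow.* Divide the periods from $t_2$ onward into stages of $D=\lfloor1/(100\alpha)\rfloor$ periods, labeled $m=j,j-1,\dots$. We show by induction on time that all incumbents quote at least $m$ in stage $m$. We do so for $m=j$ in every market, and for all $m\ge2L$ when $n$ exceeds an absolute constant.

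Let $t$ lie in stage $m$. From period 1 to the start of this stage, price $m$ was a sure sale for each incumbent, except possibly in periods $t_1+1$ and $t_1+2$. Within the stage so far, it has failed with probability at most $1/(n-1)$. Since $N/(n-1)\le12$,

$$\theta_i^t(m)\ge m\xi_t-0.12-O(N\alpha).$$

As $\xi_t\ge1/4-O(\alpha)$, the upper bound in (5) shows that $m$ beats all prices from $L+2$ to $m-1$. For prices up to $L+1$ there are three cases.

- If $m=j$, then $u_i(j)\ge j/2>L$, so $G_i$ stays positive. Also $\xi_t\le0.3$, so $F(L+1,\xi_t)\le L-1$.
- If $1\le j-m\le200$, then $(1-\alpha)^D\le e^{-1/200}$ gives $\xi_t\ge L/j+1/400$. Thus $m\xi_t\ge L-200+m/400\ge L+2$ for large $n$.
- If $j-m>200$, then $\xi_t>0.6$. Thus $m\xi_t\ge1.2L\ge L+2$ for large $n$.

In each case $m$ beats all lower prices, which completes the induction.

For large $n$, the first $3n$ stages are expensive. For bounded $n$, the first stage suffices. These stages end before period $2n/\alpha$. ∎

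**Proof of Theorem 2.** Let $T=\lceil A/(n\varepsilon)\rceil$. The hypothesis implies $\varepsilon\le\alpha$, so $T\ge A(n+\log(1/\alpha))/\alpha$. Also $A\le n\varepsilon T\le A+1$.

Split time into blocks of $3T$ periods. Call a block *good* if it contains exactly one experiment, made in its middle third by an incumbent, with a quote in $\{7n+2,\dots,8n\}$. Blocks are good independently, each with probability

$$T(n-1)\varepsilon\cdot\frac{n-1}{8n}\cdot(1-\varepsilon)^{3nT-1}\ge\frac A{18}\,e^{-6(A+1)} .$$

By Lemmas 2 and 3, a good block contains $\Omega(n/\alpha)$ expensive periods, whatever its initial state. The strong law gives a frequency of $\Omega(n/(\alpha T))=\Omega(n^2\varepsilon/\alpha)$.

Finally, $n\varepsilon(n+\log(1/\varepsilon))$ increases in $\varepsilon$. At $\varepsilon=\kappa'n^{-3}$ it is at most $\kappa'(4+\log(1/\kappa'))/n$, which is below $\kappa/n$ for small $\kappa'$. ∎

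### Proof of Theorem 3

Here $o(1)$ refers to $n\to\infty$, uniformly over $\varepsilon\le n^{-10}$, prices and paths. Exploration changes any expected payoff by $O(n^2\varepsilon)=o(1)$. Put $\tau=1/2000$, $\eta=\tau/2$ and $J=5n-1$.

Let $\theta^*$ be the table of expected payoffs when the greedy profile is $b^*$. It is the same for all incumbents. If $p\ge L+2$ and all rivals' greedy prices are below $p$, then $U_i(p,t)=\theta_i^*(p)$ exactly, since only explorers matter. For the outsider,

$$\theta_n^*(L+r)=\frac{(n-1)\varepsilon}{8n}\;r\Big(6n-r+\frac12\Big)+O(n^3\varepsilon^2),\qquad \theta_n^*(L+r)\le rn\varepsilon .$$

Her best price is therefore $5n$. Its value is $\sigma=(9/8+o(1))\,n^2\varepsilon$, and it leads every other price by at least $\varepsilon/20$.

Write $\delta=\theta-\theta^*$ and $M=\delta_n(L+1)$. Call a state *calm* if the following hold.

- (C1) $L$ is every incumbent's unique maximizer.
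- (C2) $2\sigma<M<2$, and $|\delta_i(p)|<n^2M$ for all incumbents and prices.
- (C3) $|\delta_n(p)|<(1-\eta/4)M$ for $p\ge L+2$.
- (C4) $|\delta_i(p)|<n^{-10}M$ for all sellers when $p\ge L+\sqrt n$, and for incumbents when $p=L$.

The calm set is open. It contains the table obtained by adding $3\sigma$ to $\theta_n^*(L+1)$.

We show that every path from a calm state returns to a calm state within time $\log(1/\varepsilon)+13n$. On the way, all incumbents' maximizers are at least $2L$ for a time of at least $\tau(n-1)$. Exploration has probability $o(1)$, so repeating this cycle proves the theorem.

**Step 1: the outsider moves.** While the greedy profile is $b^*$, all of $\delta$ shrinks by the factor $e^{-t}$. This preserves (C1) and all the bounds relative to $M$.

As long as $M\ge\sigma/2$, (C3) shows that each price $L+r$ with $2\le r<\sqrt n$ trails $L+1$ by at least $\eta\sigma/8-n^{3/2}\varepsilon\ge\varepsilon$. By (C4), the prices with $r\ge\sqrt n$ trail $L+1$ when $M\ge2\sigma$. On the other hand, $5n$ would lead $L+1$ at $M=\sigma/2$.

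So the outsider first has a second maximizer at a time $t_0$ with $\sigma/2<M(t_0)<2\sigma$. In particular, $t_0\le\log(4/\sigma)\le\log(1/\varepsilon)$.

At $t_0$ the errors in (C4) are $O(n^{-8}\varepsilon)$. The new maximizer is thus $5n$, and it leads all prices except $L+1$ by at least $\varepsilon/25$. While the incumbents stay at $L$, the outsider's table moves along a segment toward $\theta_n^*$. Hence $5n$ is her unique maximizer after $t_0$. From $t_0+1/2$ on, it leads every price by at least $\varepsilon/25$.

**Step 2: the incumbents follow.** Put $\xi(t)=1-e^{-(t-t_0)}$ and, for incumbents, $F_i(p,t)=F(p,\xi(t))$. By (C2), their errors at $t_0$ are $O(n^4\varepsilon)$. Until one of them acquires another maximizer, they have $\theta_i(p)=F_i(p,t)+o(1)$ for $p\le J$, and $\theta_i(p)\le5n\xi/2+o(1)$ for $p>J$.

The first new maximizer is therefore $J$. It appears at a time $t_1$ with $\xi(t_1)=2/5+o(1)$, so $t_0+1/2<t_1<t_0+0.6$. All prices other than $L$ and $J$ then trail by at least $1/3$.

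Let $G_i=\theta_i(J)-\theta_i(L)$. The incumbents have received identical payoffs so far, so (C4) gives $G_i(t_1)\ge-O(n^{-8}\varepsilon)$ for all of them.

Put $t_2=t_1+\varepsilon/(100N)$. Estimates move at speed at most $N$, so the outsider stays at $5n$ until $t_2$. Meanwhile $\dot G_i=J-L-o(1)-G_i\ge n$, whatever the incumbents do. Each $G_i$ gains at least $\varepsilon/800$. At $t_2$, the price $J$ is thus every incumbent's unique maximizer.

This persists until $T_J=t_2+1/100$, whatever the outsider does. Indeed, while it persists we have $U_i(J,t)\ge J-6$, so $G_i$ stays positive and $\theta_i(J)\ge J\xi-0.06-o(1)$. Estimates of lower prices are at most $F_i+o(1)$, with $0.39\le\xi\le0.41$. Estimates of higher prices are at most $n+1+N/100<L-1$. So no other price catches up.

**Step 3: the descent.** The outsider's estimates at $t_2$ are $o(1)$. Put $F_n(p,t)=(p-L)(1-e^{-(t-t_2)})$. Each $F_i$ solves $\dot F_i=p-c_i-F_i$. Thus, for all sellers and all $t\ge t_2$,

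$$\theta_i(p)\le F_i(p,t)+o(1),\qquad\theta_i(p)-\theta_i(p-1)\le1+o(1). \tag{6}$$

We construct times $T_J<T_{J-1}<\dots<T_{L+1}$, with consecutive gaps in $[\tau,4]$, such that:

- (K1) On $[t_2,T_j]$, every incumbent's maximizers are at least $j$.
- (K2) At $T_j$, we have $\theta_i(p)\le\theta_i(j)-\eta$ for all sellers $i$ and all $p>j$.

For $j=J$, Step 2 gives (K1), and it gives (K2) for the incumbents. The outsider's estimate at $T_J$ is of order $n$ at $J$ and is $o(1)$ above $J$, so (K2) holds for her too.

Suppose we have reached $T_j$, where $j\ge L+1$. We record three facts.

First, no price above $j$ is a maximizer on $[T_j,T_j+4]$. As long as none is, such prices earn $o(1)$, so

$$\theta_i(j)-\theta_i(p)\ge\eta\,e^{-(t-T_j)}-o(1)>0\qquad(p>j). \tag{7}$$

Second, $\theta_i(p)=F_i(p,T_j)+o(1)$ at time $T_j$ for every $p<j$. Apart from exploration, (K1) makes these prices sure sales for everyone since $t_2$. For incumbents they were also sure sales on $(t_0,t_2]$. In particular, this error does not accumulate over the induction.

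Third, for $t\ge T_j$ and $p\in P_i$ with $p<j-1$,

$$F_i(j-1,t)-F_i(p,t)\ge1/150. \tag{8}$$

For the outsider this follows from $1-e^{-1/100}>1/150$. For an incumbent with $j>J-\sqrt n$, we have $\xi\ge0.405$ and hence $(j-1)\xi\ge L+2$, which gives (8). If $j\le J-\sqrt n$, then $1-\xi\le e^{-\tau\sqrt n}$, so $F_i(p,t)=p+o(1)$ for all $p$, and (8) holds again.

Now let $j=L+r$ with $r\ge2$. We work up to the first time at which some price below $j-1$ is a maximizer, and we will check that this time comes after $T_{j-1}$. Until then, all maximizers lie in $\{j-1,j\}$.

Let $g_i=\theta_i(j)-\theta_i(j-1)$. Let $\pi_i(t)$ be the $\mu_t$-probability that no rival of $i$ has greedy price $j$. For an incumbent, $u_i(j)-u_i(j-1)$ is at most $1-j/n\le-1$ if a rival quotes $j$. It is at most $-n$ otherwise. Therefore

$$\dot g_i\le-1+o(1)-(n-1)\pi_i-g_i . \tag{9}$$

By (6), each incumbent has $g_i\le0$ before $T_j+1$, and $g_i$ is negative from then on. Let $s'\ge T_j$ be the first time at which all incumbents have $g_i\le0$.

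Before $s'$, some incumbent has $j$ as her unique maximizer. So $\pi_n=0$, and an incumbent can have $\pi_i>0$ only while $g_i>0$. Integrating (9) over that interval gives $\int_{T_j}^{s'}\pi_i\,dt\le2/n$.

After $s'$, all incumbents have the unique maximizer $j-1$, and

$$\dot g_n=-(r-1)(1-1/n)+o(1)-g_n . \tag{10}$$

Let $s\ge s'$ be the first time with $g_n\le0$. By (6) and (10), $s-s'\le2/(r-1)$. On $(s',s)$ the incumbents have $\pi_i=0$. Set $T_{j-1}=s+\tau$, which lies in $[T_j+\tau,\,T_j+4]$.

The shortfall $\Delta_i=F_i(j-1,t)-\theta_i(j-1)$ is $o(1)$ at $T_j$, and it satisfies

$$\dot\Delta_i=(j-1-c_i)\,\pi_i/n+o(1)-\Delta_i .$$

The first term integrates over $[T_j,s]$ to at most $16/n$ for an incumbent and $2/n$ for the outsider. It is always at most 8. Hence $\Delta_i\le8\tau+o(1)$ up to $T_{j-1}$. Since $8\tau<1/150$, (6) and (8) show that no price below $j-1$ becomes a maximizer by then. This verifies the working assumption and gives (K1) for $j-1$.

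By (9) and (10), every seller has $g_i(T_{j-1})\le-(1-o(1))(1-e^{-\tau})\le-\eta$. Together with (7), this gives (K2) for $j-1$.

**Step 4: return to a calm state.** Let $T^*=T_{L+1}+1$. On $[T_{L+1},T^*]$, (7) makes $L+1$ the outsider's unique maximizer and rules out all higher maximizers. An incumbent's difference $g_i=\theta_i(L+1)-\theta_i(L)$ satisfies $\dot g_i\le-1+o(1)-g_i$, so it is negative at $T^*$. Her estimates at $p\le L$ are $p+o(1)$. This gives (C1).

At $T^*$, (6) and (7) give

$$0\le\theta_n(p)\le\theta_n(L+1)-\eta/e+o(1)\quad(p\ge L+2),\qquad\theta_n(L+1)\le1+o(1).$$

Since $\theta_n^*=o(1)$, we obtain $\eta/3\le M\le1+o(1)$, and (C3) follows. So does (C2), because $|\delta_i(p)|\le N$.

No maximizer has exceeded $q=L+\lceil\sqrt n\rceil-1$ since time $T_q$. For $p>q$, the error $\delta_i(p)$ has decayed at unit rate since then, so it is at most $Ne^{-\tau(\sqrt n-2)}$ in absolute value. The error $\delta_i(L)$ has decayed at unit rate throughout, because price $L$ always sells. This gives (C4).

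Finally, $T^*\le\log(1/\varepsilon)+13n$. By (K1), all incumbents' maximizers are at least $2L=4n$ on $[t_2,T_{4n}]$, an interval of length at least $\tau(n-1)$. ∎

### Proof of Proposition 2

Put $L=c_2$ and $V_i(t)=\max_p\theta_i^t(p)$. For a sequence $f$, let

$$\langle f\rangle_t=\alpha\sum_{r<t}(1-\alpha)^{t-1-r}f_r .$$

For bounded $f$, the sequences $f$ and $\langle f\rangle$ have the same long-run averages. We identify events with their indicators. We write $\lesssim$ for inequality up to a factor depending only on $n$ and $N$.

Let $\{i,l\}=\{1,2\}$ and $j\ge L+3$. For $p\ge j$, inequality (2) gives

$$u_i(p)\le3\,[u_i(p-1)-u_i(p)]+4N\,\mathbf 1\{b_l>j\}.$$

Taking discounted averages with $p=a_i^t$, we find

$$a_i^t\ge j\quad\Longrightarrow\quad V_i(t)\le4N\big((1-\alpha)^t+\langle b_l>j\rangle_t\big). \tag{11}$$

*Equal costs.* If $c_1=c_2$, price $L+1$ always earns at least $1/n$ for sellers 1 and 2. So $V_i(t)\ge1/(2n)$ for large $t$. Let $f_j$ be the limsup frequency of $\max(b_1,b_2)\ge j$. By (11), $f_j\lesssim f_{j+1}+\varepsilon$ almost surely. Since $f_{N+1}=0$, we get $f_{L+3}\lesssim\varepsilon$, which suffices.

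*Unequal costs.* If $c_1<c_2$, price $L$ always earns $v=L-c_1\ge1$ for seller 1. Define

$$z_j(t)=\langle b_1\ge j\rangle_t,\qquad z=z_{L+1},\qquad e(t)=(1-\alpha)^t+\alpha+\langle E\rangle_t .$$

Fix $j\ge L+3$ and put $w=z_{j+1}+e$. Note that $(1-\alpha)^{t-s}w(s)\le w(t)$ for $s\le t$. Below, "the last period" with a property means period 0 if there is none.

(a) If $a_2^s\ge j$ or $s=0$, then $z(s)\lesssim w(s)$. This follows from (11), since $u_2(L+1)\ge\mathbf 1\{b_1>L\}/n$.

(b) For every $s$, we have $V_1(s)\le v+N(z(s)+e(s))$. To see this, let $r\le s$ be the last period with $a_1^r\le L$. Then $V_1(r)\le v+N(1-\alpha)^r$. Each period strictly between $r$ and $s$ has $b_1>L$ or $E=1$, and period $r$ has weight at most $\alpha$. Now apply (1).

(c) If $a_1^t\ge j$, then $z(t)\lesssim w(t)$. Let $s\le t$ be the last period with $a_2^s\ge j$, and put $d=(1-\alpha)^{t-s}$. Strictly between $s$ and $t$, the price $a_1^t$ earns nothing unless someone explores. Hence

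$$v\,(1-(1-\alpha)^t)\le\theta_1^t(L)\le\theta_1^t(a_1^t)\le d\,V_1(s)+N(\alpha+\langle E\rangle_t).$$

By (b) and (a), $v(1-d)\le Nd\,(z(s)+e(s))+Ne(t)\lesssim w(t)$. Therefore $z(t)\le d\,z(s)+1-d\lesssim w(t)$.

For arbitrary $t$, let $s\le t$ be the last period with $a_1^s\ge j$. By (c),

$$z_j(t)\le(1-\alpha)^{t-s}z(s)+e(t)\lesssim z_{j+1}(t)+e(t).$$

Downward induction from $z_{N+1}=0$ gives $z_{L+3}\lesssim e$. The sale price is at most $b_1$, so sales above $L+2$ almost surely have frequency $\lesssim\alpha+\varepsilon$.

Since $\bar p\le L+2$, Theorem 1(i) bounds the same frequency by a multiple of $\varepsilon/\alpha$. The smaller of $\alpha+\varepsilon$ and $\varepsilon/\alpha$ is at most $2\sqrt\varepsilon$. ∎
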